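\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{The Network-Independent Tradeoff\\ Between Secret Key and Payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nodes of a network all share a secret key and coordinate their actions over noiseless links. An adversary who hears every message and observes the past tries to lower a payoff. We find the best guarantee that does not depend on the network. In any such network, secretly interleaving independent runs of any code achieves an explicit single-letter payoff with no additional communication. For payoffs in $[0,1]$ and an adversary with $k\ge2$ actions, $\log\lceil \ln k/(2\epsilon^2)\rceil$ key bits per symbol therefore come within $\epsilon$ of the best payoff against an adversary who observes nothing. When the past source symbols are disclosed, the single-letter formula cannot be improved. To within any tolerance, and at all key rates, it is the optimal payoff of a large-alphabet problem on three nodes, and of almost every payoff table in a network of many sensors that report independent bits. We also show that, in every such network, each bit of key adds exactly one bit of equivocation until saturation.
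\end{abstract}

\section{Introduction}

This work asks how much of the rate-distortion theory of secrecy survives in an arbitrary network. In that theory, begun by Yamamoto \cite{yamamoto} and developed with causal disclosure by Schieler and Cuff \cite{schieler-cuff}, nodes use a limited key to coordinate against an adversary who sees their messages and their past behavior. The point-to-point problem is solved in \cite{schieler-cuff} by a code with a public layer and a private layer. Cuff \cite{cuff-cascade} carried this design to a three-node cascade and obtained bounds that differ by one Markov condition. He traced the difference to a conflict over which layer to build first, and left open whether secrecy or efficiency should give way. Perfect secrecy on a cascade is characterized in \cite{satpathy-cuff}.

For a general network the rate region is unknown even without an adversary, but Cuff's question can be posed without it. Suppose that we have a code and refuse to spend any more communication. How much secrecy is a key of rate $R_0$ certain to buy?

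We answer this question exactly, for a key known to all nodes. The guarantee is achieved by a transposition cipher: the nodes run several independent copies of the code and use the key only to decide which copy supplies the next action. The key rate needed does not grow with the number of nodes, the link rates, or the alphabets of the nodes.

The harder half of the result is that no other cipher guarantees more. This already fails to be possible when one encoder serves two decoders over separate links. The converse covers all block-lengths and randomized nodes, and the code may be designed with full knowledge of the payoff. Nor is the worst case exceptional: when many sensors report independent bits, interleaving is asymptotically optimal for almost every payoff table. Both converses assume that the past source is disclosed, and both use large source alphabets. We do not determine the region of every individual problem, and we do not close the gap between the bounds of \cite{cuff-cascade}. Section~\ref{sec:example} shows that a cascade can do much better than the guarantee, on the very source for which the two-decoder network cannot.

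Transposition ciphers are classical \cite{shannon}. Kang and Liu \cite{kang-liu} used random permutations ahead of compression to limit leakage on one link, and our cipher resembles the pool mixes of anonymous communication \cite{serjantov-danezis}. The count $\ln k/\epsilon^2$ is the sampling bound for sparse mixed strategies \cite{althofer,lipton-young}. Tsai et al.\ \cite{tsai} protect sums of products of independent sensor readings, with separate keys and block-length one. Our converse uses the fact that a random table is a two-source extractor that resists tampering \cite{chor-goldreich,cheraghchi-guruswami,cgl}, and the device of conditioning on a sparse random set of coordinates \cite{montanari}. We prove the forms that we need.

\section{Problem Statement}

\subsection{Communication}

A network is a finite directed graph, possibly with cycles, with a rate $R_e$ on each link $e$. Node $i$ observes $X_{(i)}^n$, which may be constant. The tuples $X_t=(X_{(i),t})_i$ are i.i.d.\ over time. A key $K$, independent of $X^n$ and uniform on at most $2^{nR_0}$ values, is known to every node. All alphabets are finite, and $\log$ is to base two.

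A code of block-length $n$ is a fixed finite schedule of messages. Each message is computed by its sender from its source block, the key, private randomness, and the messages it has received. The product of the sizes of the message alphabets on link $e$ is at most $2^{nR_e}$. Afterward node $i$ computes its actions $Y_{(i)}^n$ from the same data. We write $Y_t=(Y_{(i),t})_i$, and $M$ for the collection of all messages. The cascade of \cite{cuff-cascade} is a special case.

\subsection{Adversary's Side Information}

The sequence $W^n$ is the output of an arbitrary memoryless channel with input $(X^n,Y^n)$. At time $t$ the adversary knows the code and $\mathcal{E}_t=(M,W^{t-1})$. We say that \emph{the source is disclosed} if $X_t$ is a function of $W_t$.

\subsection{Performance}

Given a payoff function $\pi:\mathcal{X}\times\mathcal{Y}\times\cZ\to\mathbb{R}$, the performance of a code is
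\[
\bar\pi=\min_{\{P_{Z_t|\mathcal{E}_t}\}}\E\,\frac1n\sum_{t=1}^n\pi(X_t,Y_t,Z_t).
\]
Throughout, $T$ is uniform on $[n]=\{1,\dots,n\}$ and independent of everything else. The adversary's \emph{forecast} at time $t$ is the vector $V_t\in\mathbb{R}^{\cZ}$ with entries
\[
V_t(z)=\E[\pi(X_t,Y_t,z)\mid\mathcal{E}_t].
\]
Thus $\bar\pi=\E\min_zV_T(z)$. We call the distribution of $V_T$ the \emph{forecast law} of the code. It has finite support.

\subsection{Achievability}

With the network, source, side information and payoff fixed, $\Pi(R_0)$ is the supremum of $\bar\pi$ over all block-lengths and all codes of key rate $R_0$.

\section{Main Result}

Let $\Lambda$ be a finitely supported distribution on $\mathbb{R}^{\cZ}$, and let $V^{(1)},V^{(2)},\dots$ be i.i.d.\ with law $\Lambda$. For a probability vector $\mu$ of any finite length, and for $R\ge0$, define
\begin{align}
\phi_\Lambda(\mu)&=\E\min_z\sum_j\mu_jV^{(j)}(z),\nonumber\\
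\Phi_\Lambda(R)&=\sup_{P_{U,J}:\;H(J|U)\le R}\ \sum_uP_U(u)\,\phi_\Lambda(P_{J|U=u}),\label{eq:Phi}
\end{align}
where $U$ and $J$ range over finite alphabets. We write $\|\cdot\|$ for total variation distance.

\subsection{Outer bound}

The outer bounds concern problems in which the actions must reproduce the source. Such a problem is given by a \emph{table} $f:\mathcal{X}\to[0,1]^{\cZ}$ and a finite penalty $\lambda$, through
\begin{equation}
\pi(x,y,z)=f(x)(z)-\lambda\,\mathbf{1}_{\{y\ne x\}}.\label{eq:table}
\end{equation}
Let $\Lambda_f$ be the law of $f(X)$. It is the forecast law of the keyless code that sends the source uncoded.

For a source $X=(A,B)$ we consider two networks. In each, one receiver must output $A$ and another must output $B$. In the \emph{fork}, a single encoder observes $X^n$ and has one link to each receiver. In the \emph{parallel network}, one encoder observes $A^n$, another observes $B^n$, and each has a link to its own receiver.

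\begin{theorem}\label{thm:fork}
Let $\Lambda$ be finitely supported on $[0,1]^{\cZ}$ and let $\epsilon>0$. There are a source $(A,B)$ with uniform marginals, a table $f$ with $\|\Lambda_f-\Lambda\|\le\epsilon$, and numbers $\lambda,\delta>0$ such that, if the source is disclosed,
\begin{equation}
\Pi(R_0)\le\Phi_\Lambda(R_0)+\epsilon\qquad\text{for all }R_0\ge0.\label{eq:outer}
\end{equation}
This holds in the fork with link rates $H(A)+\delta$ and $H(B)+\delta$, and in the parallel network with any link rates of at least $H(A)$ and $H(B)$.
\end{theorem}

In the \emph{sensor network}, $X$ is uniform on $\{0,1\}^m$. Sensor $i$ observes the $i$th bit and has one link, of rate at least one, to a sink that must output $X$.

\begin{theorem}\label{thm:sensor}
Let $\Lambda$ be finitely supported on $[0,1]^{\cZ}$ and let $\epsilon>0$. In the sensor network with the source disclosed, set $\lambda=m^2$ and draw the entries $f(x)$ independently from $\Lambda$. With probability tending to one as $m\to\infty$, we have $\|\Lambda_f-\Lambda\|\le\epsilon$, and \eqref{eq:outer} holds for every choice of link rates.
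\end{theorem}

The table is drawn first, and the code may depend on it.

\subsection{Inner bound}

\begin{theorem}\label{thm:inner}
Take any network, source, side information channel and payoff function. If some code of key rate $R_0'$ has forecast law $\Lambda$, then with the same link rates
\[
\Pi(R_0'+R)\ge\Phi_\Lambda(R)\qquad\text{for all }R\ge0.
\]
The codes that achieve this have the same distribution of $(X_T,Y_T)$ as the given code.
\end{theorem}

Let $\Pi_{\rm blind}$ be the supremum of $\min_z\E\,\pi(X_T,Y_T,z)$ over codes of all key rates. This is the best payoff against an adversary who observes nothing.

\begin{corollary}\label{cor:blind}
If $\pi$ takes values in $[0,1]$, then in every network
\[
\Pi_{\rm blind}-\sqrt{\frac{\ln|\cZ|}{2\lfloor2^{R_0}\rfloor}}\ \le\ \Pi(R_0)\ \le\ \Pi_{\rm blind}.
\]
\end{corollary}

\subsection{Interpretation and Tightness}

\begin{corollary}\label{cor:tight}
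In the problems of Theorem~\ref{thm:fork}, and for the tables that satisfy the conclusion of Theorem~\ref{thm:sensor},
\[
\sup_{R_0\ge0}|\Pi(R_0)-\Phi_\Lambda(R_0)|\le\epsilon.
\]
\end{corollary}

It follows that $\Phi$ is the exact network-independent tradeoff. Suppose that $\Psi(\Lambda,R_0)$ is continuous in $\Lambda$ under total variation, and that it bounds $\Pi(R_0)$ from below in every problem having a keyless code with forecast law $\Lambda$. Letting $\epsilon\to0$ in Theorem~\ref{thm:fork} gives $\Psi(\Lambda,R_0)\le\Phi_\Lambda(R_0)$ for every $\Lambda$ finitely supported on $[0,1]^{\cZ}$.

In \eqref{eq:Phi}, $J$ indexes the candidates that the adversary cannot tell apart, and $U$ is a public time-sharing variable. On a single link the encoder can choose the candidates so that their payoff vectors cancel. Under interleaving the candidates are independent, and they cancel only by the law of large numbers.

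There are three evident ways in which a network might arrange better candidates. The nodes could tell each other which candidates to use, but this costs communication. Each node could compute its part of a candidate from its own data, which Lemma~\ref{lem:table} shows to be useless against a random table. Or the nodes could derive candidates with known payoffs from the key, reusing key material over a long block. Lemma~\ref{lem:plant} rules this out.

\section{Proofs}

\subsection{Properties of $\Phi$}

Let $\Lambda$ and $\Lambda'$ be supported on $[0,1]^{\cZ}$, and put $\Phi_\Lambda(\infty)=\min_z\E V^{(1)}(z)$. Then, for $R,d\ge0$,
\begin{gather}
0\le\Phi_\Lambda(R+d)-\Phi_\Lambda(R)\le d,\label{eq:lip}\\
|\Phi_\Lambda(R)-\Phi_{\Lambda'}(R)|\le\|\Lambda-\Lambda'\|,\label{eq:tv}\\
0\le\Phi_\Lambda(\infty)-\Phi_\Lambda(R)\le\sqrt{\ln|\cZ|/(2\lfloor2^R\rfloor)}.\label{eq:limit}
\end{gather}
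For \eqref{eq:lip}, note that
\begin{equation}
1-\max_j\mu_j\le-\log\max_j\mu_j\le H(\mu).\label{eq:map}
\end{equation}
Choosing the $z$ that is best for the most probable $j$ gives $\phi_\Lambda(\mu)\le\Phi_\Lambda(0)+H(\mu)$. Hence $\Phi_\Lambda(d)\le\Phi_\Lambda(0)+d$, and $\Phi_\Lambda$ is concave and nondecreasing by its definition. For \eqref{eq:tv}, couple each $V^{(j)}$ maximally with a draw from $\Lambda'$. The left side of \eqref{eq:limit} is Jensen's inequality. For the right side take $\mu$ uniform on $k=\lfloor2^R\rfloor$ points. By Hoeffding's lemma each of the $|\cZ|$ sample means is sub-Gaussian with variance proxy $1/(4k)$, so the expected largest shortfall below the mean is at most $\sqrt{\ln|\cZ|/(2k)}$.

\subsection{Outer bound: three lemmas}

We may assume $\epsilon<1$. Put $\gamma=\epsilon/10$. Choose $\bar R$ with $\Phi_\Lambda(\bar R)\ge\Phi_\Lambda(\infty)-\gamma$, and set
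\[
L=\lceil2^{(\bar R+1)/\gamma}\rceil,\qquad\eta=\frac{\gamma}{3L(L+3)}.
\]
Note that $1/L\le\gamma$. The alphabets will be large compared with these constants. No choice depends on the code or on $n$.

Our tables will satisfy $\|\Lambda_f-\Lambda\|\le\gamma$. A constant action then shows that $\bar\pi\le\Phi_\Lambda(\infty)+\gamma$, which proves \eqref{eq:outer} for $R_0\ge\bar R$. So fix a code with $R_0\le\bar R$. Since $\Phi_\Lambda\ge0$ we may assume $\bar\pi\ge0$, and then \eqref{eq:table} gives
\begin{equation}
\Prob(Y_T\ne X_T)\le1/\lambda.\label{eq:error}
\end{equation}

\emph{Records.} Let $A^n$ be i.i.d.\ uniform on $\cA$, let $M_a$ be a message, and let $p_t$ be the posterior of $A_t$ given $(M_a,A^{t-1})$. The \emph{record} $\alpha_t$ of $(A^n,M_a)$ consists of:
\begin{enumerate}
\item the \emph{list} $(a_1,\dots,a_k)$ of the symbols with $p_t(a)\ge1/L$, in a fixed order, so that $0\le k\le L$;
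\item the \emph{weights} $w_i=\lfloor L^2p_t(a_i)\rfloor/L^2$;
\item the \emph{position} of $A_t$ in the list, which is $0$ if it is absent;
\item a \emph{sample} $A_t'$ drawn from $p_t$, using fresh randomness independent of everything else.
\end{enumerate}
We take $\cA$ large enough that a record has at most $|\cA|^{L+2}$ values. Markov's inequality applied to $-\log p_T(A_T)$ shows that
\begin{equation}
H(A^n|M_a)\le n(R_0+\gamma)\quad\Longrightarrow\quad\Prob(A_T\text{ is absent from its list})\le\frac{\bar R+1}{\log L}\le\gamma.\label{eq:absent}
\end{equation}

Let $\Omega\subset[n]$ contain each index independently with probability $\eta$, independently of all other variables. Write $\alpha_\Omega=(\alpha_t)_{t\in\Omega}$ and
\[
\Gamma_t^a=\bigl(\Omega\cap[t-1],\ \alpha_{\Omega\cap[t-1]}\bigr).
\]
The first lemma says that limited side knowledge, such as the key, cannot predict any entry of the list, including the false ones.

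\begin{lemma}\label{lem:plant}
Let $D$ be jointly distributed with $(A^n,M_a)$, with the triple independent of $\Omega$, $T$ and the randomness used for the samples $A_t'$. Suppose that $I(A^n,M_a;D)\le n\kappa$, where $\kappa+1\le\eta^2\log|\cA|$. Let $\cH\subset\cA$ be determined by $(T,\Gamma_T^a,D)$, with $|\cH|\le|\cA|^{2/3}$. Then the list at time $T$ meets $\cH$ with probability at most $\gamma$.
\end{lemma}

\begin{IEEEproof}
Given $(M_a,A^{t-1},\Gamma_t^a)$, both $A_t$ and $A_t'$ have law $p_t$. Therefore
\begin{align*}
\sum_tH(A_t'|\Gamma_t^a)=\sum_tH(A_t|\Gamma_t^a)
&\ge H(A^n|\Omega,\alpha_\Omega)\\
&\ge H(A^n)-H(\alpha_\Omega|\Omega)\\
&\ge n\bigl(1-\eta(L+2)\bigr)\log|\cA|.
\end{align*}
The event $t\in\Omega$ is independent of $\Omega\cap[t-1]$, so data processing and the chain rule give
\[
n\kappa\ge I(\alpha_\Omega;D|\Omega)=\eta\sum_tI(\alpha_t;D|\Gamma_t^a)\ge\eta\sum_tI(A_t';D|\Gamma_t^a).
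\]
Together,
\[
H(A_T'|T,\Gamma_T^a,D)\ge\bigl(1-\eta(L+2)\bigr)\log|\cA|-\kappa/\eta.
\]
Let $\theta=\Prob(A_T'\in\cH)$. The same entropy is at most $1+(1-\theta/3)\log|\cA|$. Since $1+\kappa/\eta\le\eta\log|\cA|$, we get $\theta\le3\eta(L+3)=\gamma/L$. Finally, $A_T'$ has law $p_T$ given $(T,\Gamma_T^a,D,M_a,A^n)$. Whenever the list meets $\cH$, the sample therefore falls in $\cH$ with conditional probability at least $1/L$.
\end{IEEEproof}

The second lemma says that a random table looks i.i.d.\ on any two independent, unpredictable lists.

\begin{lemma}\label{lem:table}
Let $\Lambda'$ be a distribution on a finite set, and let $N$ be large enough in terms of $L$, $\gamma$ and that set. Let $N\le|\cA|,|\cB|\le N^2$, and draw a table $f$ on $\cA\times\cB$ with i.i.d.\ entries of law $\Lambda'$. With probability at least $1-\exp(-N^{1/16})$, the table has the following property.

Let $\alpha$ and $\beta$ be any independent finite random variables, determining lists $(a_1,\dots,a_k)$ in $\cA$ and $(b_1,\dots,b_l)$ in $\cB$ respectively, each of at most $L$ distinct symbols. Call a symbol \emph{heavy} if it is in its list with probability more than $N^{-1/2}$, and let $h$ be the probability that either list contains a heavy symbol. Let $\Theta$ be a function of $(\alpha,\beta)$ that determines $(k,l)$, has at most $N^{1/8}$ values, and has product sets as its level sets. Then
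\[
\bigl(\Theta,(f(a_i,b_j))_{i,j}\bigr)\quad\text{is within total variation }\gamma+h\text{ of}\quad(\Theta,F^*),
\]
where, given $\Theta$, the $k\times l$ matrix $F^*$ has i.i.d.\ entries of law $\Lambda'$.
\end{lemma}

\begin{IEEEproof}
Put $s=\lfloor N^{1/16}\rfloor$. Fix $k,l\in[L]$, a set $E$ of $k\times l$ matrices, $s$ pairwise disjoint lists of length $k$ in $\cA$, and $s$ pairwise disjoint lists of length $l$ in $\cB$. The $s^2$ submatrices of $f$ that these lists select are independent. By Hoeffding's inequality, the fraction of them in $E$ exceeds $(\Lambda')^{kl}(E)+\gamma/2$ with probability at most $\exp(-s^2\gamma^2/2)$. There are at most $cN^{4Ls}$ choices, with $c$ independent of $N$. For large $N$, with probability at least $1-\exp(-N^{1/16})$, no choice gives such an excess. Fix such a table.

Split each level set of $\Theta$ into four cells according to which lists contain a heavy symbol. The cells are product sets. Discard the cells with a heavy symbol, which have total probability $h$. Discard also those of probability below $N^{-1/4}$, which have total probability at most $4N^{-1/8}$.

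Condition on a remaining cell with $k,l\ge1$. The lists are still independent, and each symbol is in its list with probability at most $N^{-1/4}$. Draw $s$ independent copies of each list. Two copies of the same list intersect with probability at most $LN^{-1/4}$, so both families are pairwise disjoint except with probability $s^2LN^{-1/4}\le LN^{-1/8}$. The expected fraction of the $s^2$ submatrices in $E$ equals the conditional probability that $(f(a_i,b_j))_{i,j}\in E$. That probability is thus at most $(\Lambda')^{kl}(E)+\gamma/2+LN^{-1/8}$, for every $E$. Averaging over cells bounds the total variation by $h+\gamma/2+(L+4)N^{-1/8}\le h+\gamma$.
\end{IEEEproof}

The third lemma describes the attack.

\begin{lemma}\label{lem:attack}
Let $G$ be a component of $X$ and $M_g$ a part of $M$, with $H(G^n|M_g)\le n(R_0+\gamma)$. Let $(g_1,\dots,g_l)$, $w$ and $J$ be the list, weights and position in the record of $(G^n,M_g)$ at time $T$. Suppose that vectors $F=(F_1,\dots,F_l)$ in $[0,1]^{\cZ}$ are computed from $(T,M,X^{T-1})$ and private randomness, and that
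\begin{enumerate}
\item $\Prob\bigl(J\ne0\text{ and }F_J=f(X_T)\bigr)\ge1-e_1$;
\item $(w,J,F)$ is within total variation $e_2$ of $(w,J,(V^{(1)},\dots,V^{(l)}))$, where the $V^{(j)}$ are i.i.d.\ with law $\Lambda$ and independent of $(w,J)$.
\end{enumerate}
Then $\bar\pi\le\Phi_\Lambda(R_0)+2\gamma+e_1+e_2$.
\end{lemma}

\begin{IEEEproof}
Let the adversary play a minimizer $z(w,F)$ of $\sum_jw_jF_j(z)$. For fixed $w$, define $\psi(w,j)=\E V^{(j)}(z(w,V))$, where $V=(V^{(1)},\dots,V^{(l)})$, and $\psi(w,0)=0$. Dropping the penalty in \eqref{eq:table} gives $\bar\pi\le e_1+e_2+\E\psi(w,J)$.

Let $U=(T,M_g,G^{T-1})$, which determines $w$, and let $p$ be the posterior of $G_T$ given $U$. Since $0\le p(g_j)-w_j\le L^{-2}$ and all vectors have entries in $[0,1]$,
\begin{align*}
\E\psi(w,J)=\E\sum_jp(g_j)\psi(w,j)
&\le\frac1L+\E\sum_jw_j\psi(w,j)\\
&=\frac1L+\E\min_z\sum_jw_jV^{(j)}(z)\ \le\ \gamma+\E\phi_\Lambda(p).
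\end{align*}
Finally $H(G_T|U)\le R_0+\gamma$, so $\E\phi_\Lambda(p)\le\Phi_\Lambda(R_0+\gamma)\le\Phi_\Lambda(R_0)+\gamma$ by \eqref{eq:lip}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:fork}}

\emph{The problem.} Let $q$ be a large power of four and $N=q^{\sqrt q}$. Let $A$ be uniform on the $N$ polynomials over $\mathbb{F}_q$ of degree less than $\sqrt q$. Let $\Sigma$ be uniform on $\mathbb{F}_q$ and $B^\circ$ uniform on $[N]$, with $A,\Sigma,B^\circ$ independent. Define the \emph{tag} $\Xi=(\Sigma,A(\Sigma))$ and put $B=(B^\circ,\Xi)$. Then $B$ is uniform on $Nq^2$ values, $H(\Xi)=2\log q$, and $A$ and $B$ are independent given $\Xi$. The tag will let the adversary match candidates for $B$ with candidates for $A$.

Take $f$ from Lemma~\ref{lem:table} with $\Lambda'=\Lambda$. Conditioned on $\Xi$, the one-element lists $(A)$ and $(B)$ are independent and no symbol is heavy. The lemma with constant $\Theta$ gives $\|\Lambda_f-\Lambda\|\le\gamma$.

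Put $\delta=\eta\gamma^2/4$, and let $M_a$ and $M_b$ be the messages to the two receivers. Choose $\lambda$, depending on $q$, so large that \eqref{eq:error} and Fano's inequality give
\[
H(A^n|M_a,K)\le n\delta,\qquad H(B^n|M_b,K)\le n\delta.
\]
Then $H(A^n|M_a)$ and $H(B^n|M_b)$ are at most $n(R_0+\gamma)$.

\emph{Each message is nearly local.} In the fork, the rate constraint gives
\[
H(M_a|A^n,K)=H(M_a|K)+H(A^n|M_a,K)-H(A^n)\le2n\delta,
\]
and likewise $H(M_b|B^n,K)\le2n\delta$. Put $Q=(K,\Xi^n)$. Since $I(A^n;B^n|Q)=0$ and $I(A^n,K;\Sigma^n)=0$, it follows that
\begin{align}
I(A^n,M_a;B^n,M_b|Q)&\le4n\delta,\label{eq:local1}\\
I(A^n,M_a;\Sigma^n)&\le2n\delta.\label{eq:local2}
\end{align}
In the parallel network both quantities are zero, whatever the rates. The rest of the proof applies to both networks.

\emph{The attack.} Let $\alpha_t$ and $\beta_t$ be the records of $(A^n,M_a)$ and $(B^n,M_b)$, with lists $(a_1,\dots,a_k)$ and $(b_1,\dots,b_l)$ at time $T$. If $b_j$ has tag $(\sigma,v)$, let $i(j)$ be the first $i$ with $a_i(\sigma)=v$, or $0$ if there is none. Set $F_j=f(a_{i(j)},b_j)$ when $i(j)\ne0$. Otherwise draw $F_j$ afresh from $\Lambda$. We apply Lemma~\ref{lem:attack} with $G=B$ and $M_g=M_b$.

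\emph{First condition.} We have $F_J=f(X_T)$ unless $A_T$ or $B_T$ is absent from its list, or some $a_i\ne A_T$ agrees with $A_T$ at $\Sigma_T$. By \eqref{eq:absent}, the absences have total probability at most $2\gamma$. If $\Sigma_T$ were independent of $(T,A^n,M_a)$, an agreement would have probability at most $L\sqrt q/q\le\gamma$. Because $\Sigma^n$ is i.i.d., \eqref{eq:local2} gives $I(T,A^n,M_a;\Sigma_T)\le2\delta$. By Pinsker's inequality the dependence adds at most $\gamma$. Thus $e_1=4\gamma$ is valid.

\emph{Second condition.} Define $\Gamma_t^b$ from the $\beta_t$ using the same $\Omega$, and put $C=(T,\Gamma_T^a,\Gamma_T^b,Q)$. Expand $I(\alpha_\Omega;\beta_\Omega|\Omega,Q)$ by the chain rule in both arguments and keep the diagonal terms. With \eqref{eq:local1} this gives
\[
\eta\sum_tI(\alpha_t;\beta_t|\Gamma_t^a,\Gamma_t^b,Q)\le I(\alpha_\Omega;\beta_\Omega|\Omega,Q)\le4n\delta.
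\]
Hence $I(\alpha_T;\beta_T|C)\le\gamma^2$. By Pinsker's inequality, the law of $(C,\alpha_T,\beta_T)$ is within $\gamma$ of
\[
\tilde P=P_C\,P_{\alpha_T|C}\,P_{\beta_T|C}.
\]

Define heavy symbols using the conditional law given $C$. Each alphabet has at most $LN^{1/2}\le N^{2/3}$ of them. Take $D=(Q,\beta^n)$. Then $C$ is a function of $(T,\Gamma_T^a,D)$, and
\[
I(A^n,M_a;D)\le H(Q)+4n\delta\le n(\bar R+2\log q+1).
\]
Since $\log N=\sqrt q\log q$, Lemma~\ref{lem:plant} applies for large $q$. So the list for $A$ contains a heavy symbol with probability at most $\gamma$. The same holds for $B$, with $D=(Q,\alpha^n)$. These two probabilities are unchanged under $\tilde P$.

Let $\Theta$ consist of $l$, the weights $w$ and position $J$ from $\beta_T$, the tags of $b_1,\dots,b_l$, the length $k$, and the map $i(\cdot)$. The first four items are functions of $\beta_T$. Once they are fixed, the last two are functions of $\alpha_T$. So the level sets are product sets. The number of values is at most $c_Lq^{2L}\le N^{1/8}$, where $c_L$ depends only on $L$.

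Apply Lemma~\ref{lem:table} for each value of $C$ and average. Under $\tilde P$, the pair $(\Theta,(f(a_i,b_j))_{i,j})$ is within $3\gamma$ of $(\Theta,F^*)$. The $F_j$ are either fresh draws or entries of distinct columns, at places determined by $\Theta$. Moreover $(w,J)$ has the same law under $\tilde P$ as under the true distribution. Thus $e_2=4\gamma$ is valid, and Lemma~\ref{lem:attack} gives $\bar\pi\le\Phi_\Lambda(R_0)+10\gamma$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sensor}}

The law of large numbers gives $\|\Lambda_f-\Lambda\|\le\gamma$ with probability tending to one. Let $r=\lceil1+(\bar R+1)/\gamma\rceil\ge3$. Divide the sensors into $r$ fixed groups whose sizes differ by at most one, and put $N=2^{\lfloor m/r\rfloor}$.

\emph{The table.} For any two groups, write $x=(a,b,g)$, where $a$ and $b$ are their bits and $g$ holds the rest. For distinct $g_1,\dots,g_l$ with $l\in[L]$, the table
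\begin{equation}
(a,b)\mapsto\bigl(f(a,b,g_1),\dots,f(a,b,g_l)\bigr)\label{eq:slices}
\end{equation}
has i.i.d.\ entries of law $\Lambda^l$. There are at most $r^2L2^{mL}$ such tables, and $r^2L2^{mL}\exp(-N^{1/16})\to0$. With probability tending to one, all of them have the property in Lemma~\ref{lem:table}. Fix such an $f$, and then the code.

\emph{Choosing two groups.} For large $m$, \eqref{eq:error} and Fano's inequality give $H(X^n|M,K)\le n\gamma$. Given $K$, the pairs (source block, message) of different sensors are independent, so this entropy is a sum over sensors. Every set $\mathcal{I}$ of sensors therefore satisfies
\begin{equation}
H(X_{\mathcal{I}}^n|M_{\mathcal{I}})\le n(R_0+\gamma).\label{eq:subset}
\end{equation}
Let the subscript $u$ denote group $u$, and let $-v$ and $-uv$ denote all sensors outside the named groups. For $u\ne v$ put
\[
d_{uv}=H\bigl(X_{u,T}\,\big|\,X_{-uv,T},\,T,\,M_{-v},\,X_{-v}^{T-1}\bigr).
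\]
For each $v$, the chain rule and \eqref{eq:subset} give
\[
\sum_{u\ne v}d_{uv}\le H\bigl(X_{-v,T}\,\big|\,T,M_{-v},X_{-v}^{T-1}\bigr)\le\bar R+1.
\]
So some pair has $d_{uv}+d_{vu}\le2(\bar R+1)/(r-1)\le2\gamma$. Write $X=(A,B,G)$ and $M=(M_a,M_b,M_g)$ for this pair. By \eqref{eq:map}, there are maps $\hat a(\cdot)$, determined by $(T,M_a,A^{T-1},M_g,G^{T-1})$, and $\hat b(\cdot)$, determined by $(T,M_b,B^{T-1},M_g,G^{T-1})$, such that
\begin{equation}
\Prob(\hat a(G_T)\ne A_T)+\Prob(\hat b(G_T)\ne B_T)\le2\gamma.\label{eq:match}
\end{equation}

\emph{The attack.} Form the three lists of $(A^n,M_a)$, $(B^n,M_b)$ and $(G^n,M_g)$ at time $T$, the last being $(g_1,\dots,g_l)$. Let $i(j)$ and $i'(j)$ be the positions of $\hat a(g_j)$ and $\hat b(g_j)$ in the first two lists, with $0$ for absence. If both are nonzero, set $F_j=f(\hat a(g_j),\hat b(g_j),g_j)$. Otherwise draw $F_j$ afresh from $\Lambda$. By \eqref{eq:absent}, \eqref{eq:subset} and \eqref{eq:match}, the first condition of Lemma~\ref{lem:attack} holds with $e_1=5\gamma$.

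For the second, put $D=(K,M_g,G^n)$ and condition on $C=(T,D)$. This fixes the $g_j$, $w$ and $J$, and leaves $\alpha=(A^n,M_a)$ and $\beta=(B^n,M_b)$ independent. Define heavy symbols given $C$. As before, each alphabet has at most $N^{2/3}$ of them. Since
\[
I(A^n,M_a;D)=I(A^n,M_a;K)\le n\bar R,
\]
Lemma~\ref{lem:plant} shows, for large $m$, that the list for $A$ contains a heavy symbol with probability at most $\gamma$. The same holds for $B$.

Let $\Theta$ consist of the lengths of these two lists and the maps $i(\cdot)$ and $i'(\cdot)$. Given $C$, each item depends on $\alpha$ alone or on $\beta$ alone, and $\Theta$ has at most $(L+1)^{2L+2}\le N^{1/8}$ values. Apply Lemma~\ref{lem:table} to the table \eqref{eq:slices}; there is nothing to prove when $l=0$. Each $F_j$ is a fresh draw or the $j$th coordinate of the matrix entry at $(i(j),i'(j))$, so different $j$ use different coordinates. Averaging over $C$ shows that $e_2=3\gamma$ is valid. Lemma~\ref{lem:attack} gives $\bar\pi\le\Phi_\Lambda(R_0)+10\gamma$. \hfill$\blacksquare$

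\subsection{Inner bound}

Let the given code have block-length $\ell$. Fix a rational probability vector $\mu$ on $[k]$, and let $n$ be such that each $n\mu_j$ is a multiple of $\ell$. We build a code of block-length $n+k\ell$ whose time slots are divided among $k$ \emph{threads}.

The additional key consists of offsets $O_1,\dots,O_k$, uniform on $\{0,\dots,\ell-1\}$, and a sequence $J^n$, uniform among the sequences of type $\mu$, all independent. It takes at most $\ell^k2^{nH(\mu)}$ values. The schedule has three parts. First each thread $j$ in turn receives $O_j$ slots. The next $n$ slots go to threads $J_1,\dots,J_n$. Finally each thread $j$ in turn receives $\ell-O_j$ slots.

Every node sorts its source symbols into threads, keeping their order. On each thread the network runs the given code $n\mu_j/\ell+1$ times, with an independent key and private randomness for each run. The runs transmit in a fixed order. Each node then returns its actions to their slots. The link rates and the distribution of $(X_T,Y_T)$ are those of the given code, and the key rate is at most $R_0'+H(\mu)+o(1)$.

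The source is i.i.d.\ and the side information channel is memoryless. So the runs, each with its source symbols, messages, actions and side information, are i.i.d.\ copies of the given system, independent of the schedule.

Consider the $t$th slot of the middle part. Give the adversary the offsets and $J^{t-1}$, which can only lower the payoff. Let $N_j$ be the number of occurrences of $j$ in $J^{t-1}$. The adversary now knows all messages and the first $O_j+N_j$ side information symbols of each thread $j$. Its posterior for $J_t$ is the type $\hat\mu$ of $(J_t,\dots,J_n)$, which is a function of $J^{t-1}$. Its forecast is therefore $\sum_j\hat\mu_jV^{(j)}$, where $V^{(j)}$ is the forecast of the given code in the current run of thread $j$, at position
\[
1+\bigl((O_j+N_j)\bmod\ell\bigr).
\]
Given $J^{t-1}$, the offsets make these positions independent and uniform on $[\ell]$. The $V^{(j)}$ are thus i.i.d.\ with law $\Lambda$, and the payoff in this slot is at least $\E\phi_\Lambda(\hat\mu)$.

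Each $\hat\mu_j$ is a hypergeometric proportion with mean $\mu_j$ and variance at most $\mu_j/(n-t+1)$. With $c=\max|\pi|$,
\[
\E\phi_\Lambda(\hat\mu)\ge\phi_\Lambda(\mu)-c\sum_j\E|\hat\mu_j-\mu_j|\ge\phi_\Lambda(\mu)-c\sqrt{\frac{k}{n-t+1}}.
\]
Only $k\ell$ slots lie outside the middle part, so $\bar\pi\ge\phi_\Lambda(\mu)-o(1)$ as $n\to\infty$.

Concatenating independent codes averages their key rates and payoffs, and both $H$ and $\phi_\Lambda$ are continuous in $\mu$. Hence $\Pi(R_0'+R)\ge\Phi_\Lambda(R')$ for all $R'<R$. Rescaling in \eqref{eq:lip} shows that $\Phi_\Lambda$ is continuous, which gives Theorem~\ref{thm:inner} for $R>0$. For $R=0$ the given code suffices. \hfill$\blacksquare$

For Corollary~\ref{cor:blind}, take any code and concatenate one run for each value of its key. The result is a keyless code with the same distribution of $(X_T,Y_T)$. Its forecast law has $\Phi_\Lambda(\infty)=\min_z\E\,\pi(X_T,Y_T,z)$, so Theorem~\ref{thm:inner} and \eqref{eq:limit} give the lower bound. A constant action gives the upper bound. For Corollary~\ref{cor:tight}, apply Theorem~\ref{thm:inner} to uncoded transmission and use \eqref{eq:tv} and \eqref{eq:outer}.

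\section{Example}\label{sec:example}

Let the adversary guess a sign $S=s(X)\in\{-1,1\}$, so that $f(x)(z)=\mathbf{1}_{\{z\ne s(x)\}}$. Let $\Lambda$ give equal mass to the two possible vectors. We call $1-2\Pi(R_0)$ the adversary's \emph{advantage}, and put $\Delta(R_0)=1-2\Phi_\Lambda(R_0)$. Then
\begin{gather}
\Delta(R_0)=1-R_0/2\qquad(0\le R_0\le1),\label{eq:ex1}\\
2^{-(R_0+1)/2}\le\Delta(R_0)\le\lfloor2^{R_0}\rfloor^{-1/2}\qquad(R_0\ge0).\label{eq:ex2}
\end{gather}
By Corollary~\ref{cor:tight}, $\Delta$ is the limiting advantage for almost every Boolean function of many sensor bits. With one key bit per symbol and the best lossless code, the adversary guesses such a function about three times out of four.

Now fix the source, table and demands constructed for Theorem~\ref{thm:fork}, set $R_0=1$, and vary only the network.
\begin{center}
\begin{tabular}{lll}
\hline
Network & Link rates & Advantage\\
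\hline
Cascade & $H(A,B)$, \ $H(B)$ & at most $\epsilon$\\
Fork & $H(A)+\delta$, \ $H(B)+\delta$ & within $2\epsilon$ of $1/2$\\
Fork & $H(A)+1$, \ $H(B)+1$ & at most $\epsilon$\\
Parallel & at least $H(A)$, \ $H(B)$ & within $2\epsilon$ of $1/2$\\
\hline
\end{tabular}
\end{center}
On this source the cascade has both secrecy and efficiency. The fork must give up one of them. The parallel network cannot buy secrecy with communication at all.

\subsection{Justification}

With independent fair signs $S_j$ we have $1-2\phi_\Lambda(\mu)=\E|\sum_j\mu_jS_j|$. By Jensen's inequality this is at least $p=\max_j\mu_j$. Also $H(\mu)\ge2(1-p)$, by concavity of binary entropy when $p\ge1/2$ and by $H(\mu)\ge-\log p$ otherwise. Both bounds are tight for a point mass and for two equal masses, which proves \eqref{eq:ex1}.

Szarek's form of Khintchine's inequality \cite{szarek} states that $\E|\sum_j\mu_jS_j|\ge(\sum_j\mu_j^2/2)^{1/2}$. Since $\sum_j\mu_j^2\ge2^{-H(\mu)}$, convexity gives the lower bound in \eqref{eq:ex2}. A uniform $\mu$ and the Cauchy--Schwarz inequality give the upper bound.

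The second and fourth rows of the table are Corollary~\ref{cor:tight}. In the cascade, the middle node outputs $A$ and the last node outputs $B$. For each $b$, divide the $N/q$ compatible polynomials into pairs, with opposite signs as far as possible. The encoder sends $B$ and the pair containing $A$ in the clear, and pads the remaining bit with the key. The middle node forwards $B$. The advantage of this code is $\E\,|\E[S|B]|=\E[S\Theta]$, where $\Theta$ is the sign of $\E[S|B]$. Lemma~\ref{lem:table}, applied given $\Xi$, bounds this by $2\gamma$.

For the third row, the encoder pads $S^n$ with the key and sends the same ciphertext on both links. It then sends the source symbols uncoded, those with positive sign first, preserving the order within each sign. The receivers undo the sorting. To the adversary all arrangements of the remaining signs are equally likely, so its conditional mean for $S_t$ is the average of $S_t,\dots,S_n$. The expected magnitude of this average is at most $|\E S|+(n-t+1)^{-1/2}$, and $|\E S|\le2\gamma$. Now average over $t$ and let $n\to\infty$.

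\section{Equivocation}

Let $S_t$ now be any fixed function of $(X_t,Y_t)$, and define the equivocation of a code as $\frac1nH(S^n|M)$. For the cascade, \cite{cuff-cascade} expresses the optimal equivocation as an entropy less the excess of a leakage term over $R_0$. We show that the dependence on the key has this form in every network.

\subsection{Optimal Equivocation}

Let $\mathcal{D}$ be any set of distributions on $\mathcal{X}\times\mathcal{Y}$, such as those that meet given distortion constraints. Call a code \emph{admissible} if the law of $(X_T,Y_T)$ is in $\mathcal{D}$.

\begin{theorem}\label{thm:equiv}
In any network, the supremum of the equivocation over admissible codes of key rate $R_0$ equals
\[
\sup\ \min\Bigl\{H(S_T),\ \tfrac1\ell H(S^\ell|M)+R_0\Bigr\},
\]
where the supremum is over admissible keyless codes of every block-length $\ell$.
\end{theorem}

This reduces the problem to the keyless one, which we do not solve. The direct part uses a random permutation cipher, as \cite{kang-liu} does for one link.

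\subsection{Proof of Theorem~\ref{thm:equiv}}

Given a code of key rate $R_0$, concatenate one run for each key value. This keyless code has the same law of $(X_T,Y_T)$, and its equivocation is
\[
\tfrac1nH(S^n|M,K)\ge\tfrac1nH(S^n|M)-R_0.
\]
Also $\frac1nH(S^n|M)\le H(S_T)$. This proves the converse.

Now take a keyless code of block-length $\ell$. Let $n$ be a multiple of $\ell$ and $\nu=\lfloor2^{nR_0}\rfloor$. Draw a public family $\sigma=(\sigma_1,\dots,\sigma_\nu)$ of independent uniform permutations of $[n]$. With $K$ uniform on $[\nu]$, every node applies $\sigma_K$ to its source block, takes part in $n/\ell$ independent runs of the code, and applies $\sigma_K^{-1}$ to its actions. This preserves admissibility.

Put $\tilde S^n=\sigma_KS^n$. The pair $(\tilde S^n,M)$ is independent of $(K,\sigma)$. If $p(\cdot|M)$ is the posterior of $\tilde S^n$, then
\[
\Prob(S^n=s^n|M,\sigma)=\frac1\nu\sum_{k=1}^\nu p(\sigma_ks^n|M).
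\]
Let $\mathcal{T}$ be the type class of $\tilde S^n$. Given $(\tilde S^n,M,K,\sigma_K)$, each $\sigma_kS^n$ with $k\ne K$ is uniform on $\mathcal{T}$, so $p(\sigma_kS^n|M)$ has conditional mean at most $1/|\mathcal{T}|$. By Jensen's inequality,
\begin{align*}
H(S^n|M,\sigma)&\ge-\E\log\Bigl(\frac{p(\tilde S^n|M)}{\nu}+\frac1{|\mathcal{T}|}\Bigr)\\
&\ge\E\min\Bigl\{\log\frac{\nu}{p(\tilde S^n|M)},\ \log|\mathcal{T}|\Bigr\}-1.
\end{align*}
Both terms in the minimum are nonnegative. Divided by $n$, they converge in probability to $R_0+\frac1\ell H(S^\ell|M)$ and $H(S_T)$, evaluated for the keyless code, by the law of large numbers over the runs. Fatou's lemma gives the claimed equivocation in the limit, on average over $\sigma$. For each $n$, some fixed family does at least as well as the average. \hfill$\blacksquare$

\end{document}
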